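\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{\bf A short proof of the Olkin and Rubin characterization on
homogeneous cones for triangular factors with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the Boutouria--Hassairi--Massam
characterization of the Wishart distribution on a homogeneous cone.
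If two independent variables have triangular factors with independent
nondegenerate entries, and their sum is independent of their
triangular quotient, then they are Wishart with a common diagonal
scale. The original statement omits the nondegeneracy and the scale,
and both are needed. Its invariance hypothesis serves only to extend
the multipliers from the triangular group to the connected
automorphism group of the cone.
\end{abstract}

\noindent{\small{\it Keywords:} Vinberg algebra, homogeneous cone,
Wishart distribution, Lukacs theorem, Bartlett decomposition.}

\section{Introduction}

Gaussian models with conditional independence constraints lead to
random matrices valued in cones other than the cone of positive
definite matrices. For homogeneous cones, the corresponding Wishart
distributions were constructed by Andersson and Wojnar \cite{AW}.
Boutouria, Hassairi and Massam \cite[Theorem 3.2]{BHM} characterize
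them through three properties of an independent pair $X$, $Y$: the
triangular factors of $X$ and $Y$ have independent entries, $X+Y$ is
independent of the quotient of $X$ by $X+Y$, and certain quotients
taken in subalgebras have orthogonally invariant distributions. The
object of this paper is a short proof of their theorem. The statement
needs two corrections, without which it is false: degenerate entries
must be excluded, and the conclusion holds up to a common diagonal
change of scale. We prove the corrected statement in any Vinberg
algebra, whereas the entries in \cite[Theorem 3.2]{BHM} are real.

Characterizations of this kind begin with the theorem of Lukacs
\cite{Lu} on the gamma distribution. Under an invariance assumption on
the quotient, it was carried over to symmetric matrices by Olkin and
Rubin \cite{OR} and to symmetric cones by Casalis and Letac \cite{CL}.
Letac and Massam \cite{LM} later shortened the proof by means of
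quadratic regression. A second line of work, opened by Bobecka and
Weso{\l}owski \cite{BW}, assumes regular densities in place of
invariance and solves a functional equation. For the triangular
quotient, this is done on symmetric cones by Hassairi, Lajmi and Zine
\cite{HLZ} and by Ko{\l}odziejek \cite{Ko}, and on homogeneous cones
by Boutouria \cite{Bo}. Unlike \cite{BHM} and the present paper, these
works do not assume that the triangular entries are independent.

The only earlier proof we know of the theorem considered here is that
of \cite{BHM}. It splits $X$ along the minimal elements and the
separators of a poset, and derives for each component a system of
second order partial differential equations by the method of Olkin and
Rubin. We work instead with one row of the triangular factors at a
time. The theorem of Lukacs shows that the squared diagonal entries
are gamma. Letting these entries grow shows that the off-diagonal
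parts $a$, $b$ of the two rows satisfy $a\eqd b\eqd(a+b)/\sqrt2$,
which is P\'olya's characterization \cite{Po} of the normal law. The
two classical results are reproved in a few lines in the form that we
use. In \S 2, we fix the notation and make two standard density
computations. The characterization is stated and proved in \S 3.

\section{The Wishart distribution on homogeneous cones}

We keep the notation of \cite{AW,BHM}. Let $(I,\preceq)$ be a finite
poset and, for $j\prec k$, let $E_{kj}$ be a real vector space of
finite dimension $n_{kj}>0$. Put $\cA_{kk}=\R$,
$\cA_{kj}=\cA_{jk}=E_{kj}$ for $j\prec k$, and $\cA_{kj}=\{0\}$ when
$j$ and $k$ are not comparable. We write
$$
n_{k.}=\sum_{j\prec k}n_{kj},\qquad n_{.k}=\sum_{j\succ k}n_{jk},
\qquad n_k=1+\tfrac12(n_{k.}+n_{.k}).
$$
The elements of $\cA=\prod_{k,j}\cA_{kj}$ are treated as matrices.
The space $\cA$ carries the trace $\tr A=\sum_k a_{kk}$, a linear
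involution $(A^*)_{jk}=a_{kj}^*$ fixing the diagonal, and a matrix
product built from bilinear maps
$\cA_{kl}\times\cA_{lj}\to\cA_{kj}$, with unit
$e=\diag(1,\dots,1)$. Let $\cH$ be the space of Hermitian elements
and $\cT_l$ the space of lower triangular ones ($t_{kj}=0$ unless
$j\preceq k$). The lower triangular and the diagonal elements with
positive diagonal form the sets $\cT_l^+$ and $\cD^+$. Throughout,
$\cA$ is a Vinberg algebra. This means that
\begin{gather*}
\tr(AA^*)>0\ \ (A\ne0),\qquad (AB)^*=B^*A^*,\\
\tr(AB)=\tr(BA),\qquad \tr(A(BC))=\tr((AB)C)
\end{gather*}
in $\cA$, that the product is associative on $\cT_l$, and that
\begin{equation}\label{axiom}
T(SS^*)=(TS)S^*,\qquad S,T\in\cT_l.
\end{equation}
We give $\cA_{kj}$ the Euclidean norm $|a|^2=aa^*$.

The following facts of Vinberg \cite{Vi} (see also \cite{AW}) underlie
the definitions. The set $\cT_l^+$ is a group, and $T\mapsto TT^*$ is
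a bijection from it onto an open convex cone $\cP\subset\cH$. For
$T\in\cT_l^+$, the formula
$$
\pi(T)(SS^*)=(TS)(TS)^*,\qquad S\in\cT_l^+,
$$
defines an element $\pi(T)$ of $G$, the identity component of the
group of linear automorphisms of $\cP$.

In coordinates, $x=TT^*$ reads
\begin{equation}\label{chol}
x_{kj}=t_{kj}t_{jj}+\sum_{l\prec j}t_{kl}t_{jl}^*\quad(j\prec k),
\qquad x_{kk}=t_{kk}^2+\sum_{l\prec k}|t_{kl}|^2 .
\end{equation}
Extend $\preceq$ to a total order and list the pairs $(k,j)$
lexicographically. The system (\ref{chol}) is then triangular, so
$T\mapsto TT^*$ is a diffeomorphism with Jacobian
\begin{equation}\label{jac}
\prod_{k\in I}2\,t_{kk}^{1+n_{.k}}.
\end{equation}
We write $x_{[k].}=t_{kk}^2$.

A multiplier $\chi$ of the triangular group is identified with a
family $(\lambda_k)\in\R^I$, and $\cX$ is the set of those with
$\lambda_k>n_{k.}/2$ for all $k$. Put
$$
\delta_\chi(x)=\prod_{k\in I}x_{[k].}^{\lambda_k-n_k},\qquad x\in\cP.
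$$
Since diagonal entries multiply in $\cT_l^+$,
\begin{equation}\label{mult}
\delta_\chi(\pi(T)x)=\delta_\chi(TT^*)\,\delta_\chi(x).
\end{equation}
Thus each $\pi(T)$ maps the measure $\nu^\chi(dx)=\delta_\chi(x)dx$ on
$\cP$ to a multiple of itself. When every element of $G$ does so, we
say that $\chi$ is a \emph{multiplier on $G$}.

For $\chi\in\cX$ and $\theta$ in the dual cone, the Wishart
distribution $HW_{\chi,\theta^\chi}$ is the probability proportional
to $\exp\{-\tr(\theta x)\}\nu^\chi(dx)$, and $\theta^\chi$ denotes its
mean. We only need $\theta=D=\diag(d_k)\in\cD^+$, for which
$D^\chi=\diag(\lambda_k/d_k)$. The distribution is called standard
when $D=e$.

\begin{example}\label{sym}
If $I=\{1,\dots,r\}$ is totally ordered and $\cA$ is the algebra of
real $r\times r$ matrices, then $\cP$ is the cone of positive definite
matrices, $x=TT^*$ is the Cholesky decomposition, and $n_k=(r+1)/2$.
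The ordinary Wishart distribution corresponds to equal $\lambda_k$.
\end{example}

We denote by $\gamma(p,d)$ the gamma distribution with shape $p>0$ and
rate $d>0$, whose Laplace transform is $(1+s/d)^{-p}$. The next result
is the Bartlett decomposition (see \cite{AW}).

\begin{prop}\label{bartlett}
Let $\chi\in\cX$ and $D\in\cD^+$. Then $X=TT^*$ is $HW_{\chi,D^\chi}$
if and only if the $t_{kj}$ are independent,
$t_{kk}^2\sim\gamma(\lambda_k-n_{k.}/2,\,d_k)$, and
$t_{kj}\sim N(0,\mathrm{Id}/(2d_k))$ for $j\prec k$.
\end{prop}

\begin{proof}
By (\ref{chol}) and (\ref{jac}), $X$ is $HW_{\chi,D^\chi}$ exactly
when $T$ has a density proportional to
\[
\prod_{k\in I}\Big(t_{kk}^{2\lambda_k-n_{k.}-1}\exp\{-d_kt_{kk}^2\}
\prod_{j\prec k}\exp\{-d_k|t_{kj}|^2\}\Big).\qedhere
\]
\end{proof}

As in \cite{BHM}, quotients are formed with the division algorithm
$$
g(u)=\pi(W^{-1}),\qquad u=WW^*,\quad W\in\cT_l^+ .
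$$
The following well known computation gives the direct half of the
characterization.

\begin{prop}\label{beta}
Let $X\sim HW_{\chi,D^\chi}$ and $Y\sim HW_{\chi',D^{\chi'}}$ be
independent. Then $V=g(X+Y)(X)$ is independent of $X+Y$, and has a
density proportional to $\delta_\chi(v)\delta_{\chi'}(e-v)$ on
$\cP\cap(e-\cP)$.
\end{prop}

\begin{proof}
Set $x=\pi(W)v$ and $y=u-x=\pi(W)(e-v)$, where $u=WW^*$. The Jacobian
of $(u,v)\mapsto(x,y)$ is $|\det\pi(W)|$, which depends only on $u$.
By (\ref{mult}), the density of $(X+Y,V)$ is the product of a function
of $u$ and of $\delta_\chi(v)\delta_{\chi'}(e-v)$.
\end{proof}

\section{Main characterization result}

The invariance hypothesis of \cite{BHM} involves the following
objects. For $i\in I$, let $\cA_i=\prod_{k,j\succeq i}\cA_{kj}$. This
is a Vinberg subalgebra, with Hermitian part $\cH_i$, cone $\cP_i$,
unit $e_i$ and division algorithm $g_i$. For $X=TT^*$, put
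$X_{i\preceq}=T_{i\preceq}T_{i\preceq}^*$, where $T_{i\preceq}$ is the
coordinate projection of $T$ on $\cA_i$. Finally, let
$$
K=\{h\in G:\ he=e\},\qquad K_i=\{h\in K:\ he_i=e_i\}.
$$

\begin{theorem}\label{main}
Let $X=TT^*$ and $Y=MM^*$, with $T=(t_{kj})$ and $M=(m_{kj})$ in
$\cT_l^+$, be independent random variables in $\cP$. Suppose that
\begin{itemize}
\item[(N)] for $j\preceq k$, the entry $t_{kj}$ is not concentrated on
an affine hyperplane of $\cA_{kj}$ (for a real entry, this says that
it is not constant),
\item[(i)] each of $T$ and $M$ has independent entries,
\item[(ii)] $X+Y$ and $g(X+Y)(X)$ are independent.
\end{itemize}
Then there are $\chi,\chi'\in\cX$ and $D\in\cD^+$ such that
$$
X\sim HW_{\chi,D^\chi},\qquad Y\sim HW_{\chi',D^{\chi'}}.
$$
Equivalently, $\pi(\sqrt D)X\sim HW_{\chi,e^\chi}$ and
$\pi(\sqrt D)Y\sim HW_{\chi',e^{\chi'}}$. Conversely, independent
variables with these distributions satisfy (N), (i) and (ii).
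\end{theorem}

This gives the Wishart distributions without any invariance. One may
also want $\chi$ and $\chi'$ to be multipliers on the whole of $G$, as
in \cite[Example 2.1]{BHM}. The invariance hypothesis provides this.

\begin{theorem}\label{inv}
Under the hypotheses of Theorem \ref{main}, suppose also that
\begin{itemize}
\item[(iii)] for each minimal $i\in I$, the distribution of
$V_{i\preceq}=g_i(X_{i\preceq}+Y_{i\preceq})(X_{i\preceq})$ is
invariant under $K_i$.
\end{itemize}
Then $\chi$ and $\chi'$ are multipliers on $G$. In the case of Example
\ref{sym}, $X$ and $Y$ have ordinary Wishart distributions.
\end{theorem}

Theorem 3.2 of \cite{BHM} assumes real entries, (i), (ii), and (iii)
for the minimal elements and certain separators. It omits (N) and
asserts that $D=e$. In each case of the next example, (i) and (ii)
hold, the invariance holds for every $i\in I$, and that assertion
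fails.

\begin{example}
(a) Let $|I|=1$ and let $X$, $Y$ be independent $\gamma(1,2)$
variables. Here $K$ is trivial, and the standard Wishart distributions
are the $\gamma(\lambda,1)$. More generally, on any cone, the
hypotheses are unaffected when $X$ and $Y$ are multiplied by the same
positive constant, so they cannot determine $D$.

(b) On any cone, let $X=Y=e$. Then $V_{i\preceq}=e_i/2$ is fixed by
$K_i$.

(c) Let $I=\{1,2,3\}$ with $1\prec3$ and $2\prec3$, and let $X$, $Y$
be diagonal with six independent $\gamma(1,1)$ diagonal entries. By
Lemma \ref{face} below, $K$ fixes $e$, $e_1$ and $e_2$, hence all
diagonal elements, and in particular the $V_{i\preceq}$. Yet $X$ and
$Y$ have no density. So (N) is needed off the diagonal too.
\end{example}

No true case of the original statement is lost by the corrections.
Indeed, its conclusion implies (N), so under (i) and (ii) that
conclusion holds if and only if (N) holds and $D=e$.

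We start with the theorem of Lukacs \cite{Lu}, for which we recall the
classical argument.

\begin{lemma}\label{lukacs}
Let $\xi$ and $\eta$ be independent positive random variables. If
$S=\xi+\eta$ is not constant and is independent of $B=\xi/S$, then
$\xi$ and $S$ have gamma distributions with the same rate.
\end{lemma}

\begin{proof}
For $s>0$, put $f(s)=\E\exp(-s\xi)$, $L(s)=\E\exp(-sS)$ and
$\kappa=\log L$, and let $b_r=\E B^r$. Computing
$\E(\xi^r\exp(-sS))$ with each of the two independence assumptions
gives
$$
f'/f=b_1L'/L,\qquad f''/f=b_2L''/L.
$$
The first equation gives $f=L^{b_1}$, and the second then becomes
$(b_1-b_2)\kappa''=(b_2-b_1^2)\kappa'^2$. Now $b_1>b_2$ because
$0<B<1$, and $\kappa''>0$ because $S$ is not constant. Hence the
positive function $-1/\kappa'$ has a constant positive derivative,
that is, $\kappa'(s)=-p/(s+d)$ with $p>0$ and $d\ge0$. Since
$\kappa(0+)=0$, we have $d>0$, $L=(1+s/d)^{-p}$ and
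$f=(1+s/d)^{-b_1p}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The converse, and the equivalence of the two forms of the conclusion,
follow from Propositions \ref{bartlett} and \ref{beta}. Assume (N),
(i) and (ii), and write
$$
X+Y=WW^*,\qquad R=W^{-1}T,\qquad Q=W^{-1}M,
$$
with $W\in\cT_l^+$. Applying the linear map $\pi(W^{-1})$ to $X$ and
to $X+Y$ gives
\begin{equation}\label{unit}
g(X+Y)(X)=RR^*,\qquad RR^*+QQ^*=e.
\end{equation}
So $(R,Q)$ is a function of $g(X+Y)(X)$, and by (ii), $W$ is
independent of $(R,Q)$. Multiplying the second equality on the left by
$W$ and using (\ref{axiom}), we obtain
\begin{equation}\label{key}
W=TR^*+MQ^*.
\end{equation}

Fix $k\in I$, and consider the vectors
$$
a=(t_{kj})_{j\prec k},\qquad b=(m_{kj})_{j\prec k},\qquad
w=(w_{kj})_{j\prec k}
$$
of the Euclidean space $\bigoplus_{j\prec k}E_{kj}$, which is $\{0\}$
if $k$ is minimal. By (\ref{key}) and by the $(k,k)$ entry of
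$WW^*=TT^*+MM^*$,
\begin{align}
w_{kj}&=\sum_{l\preceq j}\big(t_{kl}r_{jl}^*+m_{kl}q_{jl}^*\big),
\qquad j\prec k,\label{off}\\
w_{kk}^2&=t_{kk}^2+m_{kk}^2+|a|^2+|b|^2-|w|^2.\label{dia}
\end{align}
Let $Z$ consist of the rows of $R$ and $Q$ with index $j\prec k$.
Solving the triangular systems $WW^*=TT^*+MM^*$, $WR=T$ and $WQ=M$
for these rows uses only the rows $j\prec k$ of $T$ and $M$. Hence, by
(i), the five variables $Z$, $a$, $b$, $t_{kk}$, $m_{kk}$ are
independent. By (\ref{off}), $w$ is a function of $(Z,a,b)$.

\medskip\noindent{\it Step 1: the diagonal entries.}
By (\ref{dia}), $\xi=t_{kk}^2$ and $\eta=w_{kk}^2-t_{kk}^2$ are
independent. We have $t_{kk}=w_{kk}r_{kk}$, and
$r_{kk}^2\le1-q_{kk}^2<1$ by (\ref{unit}). Thus $\eta>0$, and
$\xi/(\xi+\eta)=r_{kk}^2$ is independent of $\xi+\eta=w_{kk}^2$. This
sum of independent variables is not constant, by (N). Lemma
\ref{lukacs} therefore applies, and it applies equally with $m_{kk}$
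in place of $t_{kk}$. If $d_k$ is the rate of $w_{kk}^2$, we get
\begin{equation}\label{gam}
t_{kk}^2\sim\gamma(p_k,d_k),\qquad m_{kk}^2\sim\gamma(p'_k,d_k),\qquad
w_{kk}^2\sim\gamma(p''_k,d_k).
\end{equation}
This holds for every $k\in I$.

\medskip\noindent{\it Step 2: an identity in distribution.}
We show that, for $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$,
\begin{equation}\label{rot}
(w,\ w_{kk}^2)\eqd
\big(\alpha a+\beta b,\ \ t_{kk}^2+m_{kk}^2+|\beta a-\alpha b|^2\big).
\end{equation}
By continuity, we may suppose that $\alpha,\beta>0$. All the entries
of $T$ and $M$ are independent, and by (\ref{gam}) each diagonal entry
has every positive number in its support. So there are
$T_0,M_0\in\cT_l$ with zero diagonal such that
$(T_0+n\alpha e,\,M_0+n\beta e)$ is in the support of $(T,M)$ for all
$n\ge1$. The map $\Phi:(T,M)\mapsto(R,Q)$ is continuous on
$\cT_l^+\times\cT_l^+$ and homogeneous of degree $0$, and it fixes
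$(\alpha e,\beta e)$. The support of $(R,Q)$ thus contains the points
$\Phi(T_0/n+\alpha e,\,M_0/n+\beta e)$ and their limit
$(\alpha e,\beta e)$. The corresponding value $z_0$ of $Z$ is
therefore in the support of $Z$.

Write (\ref{off}) and (\ref{dia}) as
$(w,w_{kk}^2)=F(Z,a,b,t_{kk},m_{kk})$, with $F$ polynomial. For a
bounded continuous function $\psi$, the function
$$
\varphi(z)=\E\,\psi\big(F(z,a,b,t_{kk},m_{kk})\big)
$$
is continuous. Since $Z$ is independent of $(a,b,t_{kk},m_{kk})$, and
is also independent of $W$, we have almost surely
$$
\varphi(Z)=\E\big(\psi(w,w_{kk}^2)\mid Z\big)=\E\,\psi(w,w_{kk}^2).
$$
So $\varphi$ equals $\E\,\psi(w,w_{kk}^2)$ on the whole support of
$Z$, and in particular at $z_0$. As $F(z_0,a,b,t_{kk},m_{kk})$ is the
right side of (\ref{rot}), the identity is proved.

\medskip\noindent{\it Step 3: the off-diagonal entries.}
Let $k$ be non-minimal. Taking $\alpha=1$, $0$ and $1/\sqrt2$ in
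(\ref{rot}) gives
\begin{equation}\label{polya}
a\eqd b\eqd\frac{a+b}{\sqrt2},\qquad
w_{kk}^2\eqd t_{kk}^2+m_{kk}^2+|b|^2.
\end{equation}
The last relation shows that $\E|b|^2<\infty$. The others show that
$\E b=0$ and, by iteration, that
$b\eqd2^{-n/2}(b^{(1)}+\dots+b^{(2^n)})$ for independent copies
$b^{(r)}$ of $b$. By the central limit theorem, $a$ and $b$ are
$N(0,\Sigma)$ for some $\Sigma$. By (i) and (N), $\Sigma$ is block
diagonal with invertible blocks, so its eigenvalues $\mu_r$ are
positive. Taking Laplace transforms in the last relation of
(\ref{polya}), and using (\ref{gam}), we find
$$
\prod_r(1+2\mu_rs)^{-1/2}=(1+s/d_k)^{p_k+p'_k-p''_k},\qquad s>0.
$$
The logarithmic derivatives of the two sides are rational functions.
The left one has a pole at each $-1/(2\mu_r)$, and the right one has
no pole other than $-d_k$. Hence $\Sigma=\mathrm{Id}/(2d_k)$.

Proposition \ref{bartlett} now gives the result, with $D=\diag(d_k)$,
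$\lambda_k=p_k+n_{k.}/2$ and $\lambda'_k=p'_k+n_{k.}/2$.
\end{proof}

For Theorem \ref{inv}, we first identify the groups in (iii). The
facts on extreme rays used for this belong to the known facial
structure of homogeneous cones (see \cite{GIL}); we check them
directly.

\begin{lemma}\label{face}
If $i$ is minimal in $I$, then $G$ preserves $\cH_i$, and $K_i=K$.
\end{lemma}

\begin{proof}
Since $\tr(TT^*)=\sum|t_{kj}|^2$, the closure $\overline\cP$ consists
of the $TT^*$ such that $T\in\cT_l$ has nonnegative diagonal. Let
$c_j$ be the diagonal element with a single $1$, in position $j$.
Then $TT^*=\sum_j(Tc_j)(Tc_j)^*$, and the $j$-th term lies in
$\overline\cP\cap\cH_j$. So an element $x$ which generates an extreme
ray of $\overline\cP$ lies in some $\cH_j$. If moreover $x_{ii}>0$,
then $j\preceq i$, and hence $x\in\cH_i$.

The extreme elements with $x_{ii}>0$ span $\cH_i$. Indeed, by
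(\ref{chol}), an element of $\overline\cP$ whose diagonal vanishes
outside position $i$ is a multiple of $c_i$. So $c_i$ is extreme, and
so are the $\pi(T)c_i=(Tc_i)(Tc_i)^*$, $T\in\cT_l^+$. By polarization,
their span contains $uv^*+vu^*$ for all $u,v\in\cT_lc_i$. Given
$i\preceq j\preceq k$ and $y\in\cA_{kj}$, take a unit vector
$v\in\cA_{ji}$ and $u=yv$. Then $uv^*=y$ by (\ref{axiom}), so the span
contains $y+y^*$.

Choose a basis of $\cH_i$ made of such elements. If $h\in G$ is near
the identity, their images are extreme with positive $(i,i)$ entry, so
$h\cH_i=\cH_i$. As $G$ is connected, this holds for all $h\in G$.

The coordinate projection on $\cH_i$ is the limit of
$\pi(e_i+\varepsilon(e-e_i))$ as $\varepsilon\downarrow0$, so it
preserves $\overline\cP$. For $h\in K$, apply it to
$e-he_i=h(e-e_i)\in\overline\cP$ to get $e_i-he_i\in\overline\cP$. The
same relation for $h^{-1}$, after applying $h$, gives
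$he_i-e_i\in\overline\cP$. The trace is positive on
$\overline\cP\setminus\{0\}$, so $he_i=e_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{inv}]
As in \cite[Remark 4.4]{Ko} for symmetric cones, we read the
invariance on the density of the quotient. By (\ref{chol}), the
differential of $\log\delta_\chi$ at $e$ is the linear form
$$
\ell(x)=\sum_{k\in I}(\lambda_k-n_k)x_{kk}.
$$
We first show that $\ell$ is invariant under $K$.

Let $i$ be minimal, and put
$\delta^i_\chi(x)=\prod_{k\succeq i}x_{[k].}^{\lambda_k-n_k}$ for
$x\in\cP_i$. For $k\succeq i$, the exponent $n_{.k}$ in (\ref{jac}) is
the same in $\cA_i$ as in $\cA$. By Theorem \ref{main} and Proposition
\ref{bartlett}, $X_{i\preceq}$ is therefore Wishart on $\cP_i$, with
density proportional to $\delta^i_\chi(x)\exp\{-\tr(Dx)\}$, and
likewise for $Y_{i\preceq}$. By Proposition \ref{beta}, $V_{i\preceq}$
has a density proportional to
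$$
f(v)=\delta^i_\chi(v)\,\delta^i_{\chi'}(e_i-v)
$$
on the convex open subset $\Omega_i=\cP_i\cap(e_i-\cP_i)$ of $\cH_i$.

Let $h\in K$. By Lemma \ref{face} and (iii), $h$ preserves $\cH_i$,
$e_i$ and the distribution of $V_{i\preceq}$. It therefore preserves
$\Omega_i$, which is the interior in $\cH_i$ of the support, and the
cone $\cP_i$ generated by $\Omega_i$. As $f$ is continuous,
$f(hv)=Cf(v)$ on $\Omega_i$ for some constant $C>0$. Put
$v=\varepsilon x$ with $x\in\cP_i$, use the homogeneity of
$\delta^i_\chi$, and let $\varepsilon\downarrow0$. This gives
$\delta^i_\chi(hx)=C\delta^i_\chi(x)$. Taking logarithmic
differentials at $e_i$, we get $\ell\circ h=\ell$ on $\cH_i$. The
spaces $\cH_i$ with $i$ minimal span $\cH$, so $\ell\circ h=\ell$ on
$\cH$.

By (\ref{mult}), the differential of $\log\delta_\chi$ at $x=\pi(S)e$
is $\ell\circ\pi(S)^{-1}$. Now let $h\in G$ and write $hx=\pi(S')e$.
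Then $\pi(S')^{-1}h\,\pi(S)\in K$, whence
$$
\ell\circ\pi(S')^{-1}\circ h=\ell\circ\pi(S)^{-1}.
$$
So $\log\delta_\chi\circ h$ and $\log\delta_\chi$ have the same
differential on $\cP$, and $h$ maps $\nu^\chi$ to a multiple of
itself. Thus $\chi$ is a multiplier on $G$. The same argument with
$v=e_i-\varepsilon x$ applies to $\chi'$.

In Example \ref{sym}, $K$ contains the conjugations by rotations and
$n_k$ does not depend on $k$. The invariance of $\ell$ then forces the
$\lambda_k$ to be equal, and the same holds for the $\lambda'_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} Andersson, S. A. and Wojnar, G. G. (2004). Wishart
distributions on homogeneous cones. {\it J. Theoret. Probab.}
{\bf 17}, 781--818.

\bibitem{BW} Bobecka, K. and Weso{\l}owski, J. (2002). The
Lukacs--Olkin--Rubin theorem without invariance of the ``quotient''.
{\it Studia Math.} {\bf 152}, 147--160.

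\bibitem{Bo} Boutouria, I. (2005). Characterization of the Wishart
distributions on homogeneous cones. {\it C. R. Acad. Sci. Paris,
Ser. I} {\bf 341}, 43--48.

\bibitem{BHM} Boutouria, I., Hassairi, A. and Massam, H. (2010).
Extension of the Olkin and Rubin characterization to the Wishart
distribution on homogeneous cones. arXiv:1002.1451. (Our numbering and
comments refer to this version.)

\bibitem{CL} Casalis, M. and Letac, G. (1996). The
Lukacs--Olkin--Rubin characterization of Wishart distributions on
symmetric cones. {\it Ann. Statist.} {\bf 24}, 763--786.

\bibitem{GIL} Gouveia, J., Ito, M. and Louren\c{c}o, B. F. (2025).
Faces of homogeneous cones and applications to homogeneous chordality.
arXiv:2501.09581.

\bibitem{HLZ} Hassairi, A., Lajmi, S. and Zine, R. (2007). A
characterization of the Riesz distribution. arXiv:0706.0679.

\bibitem{Ko} Ko{\l}odziejek, B. (2014). The Lukacs--Olkin--Rubin
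theorem on symmetric cones without invariance of the ``quotient''.
arXiv:1403.0236.

\bibitem{LM} Letac, G. and Massam, H. (1998). Quadratic and inverse
regressions for Wishart distributions. {\it Ann. Statist.} {\bf 26},
573--595.

\bibitem{Lu} Lukacs, E. (1955). A characterization of the gamma
distribution. {\it Ann. Math. Statist.} {\bf 26}, 319--324.

\bibitem{OR} Olkin, I. and Rubin, H. (1962). A characterization of the
Wishart distribution. {\it Ann. Math. Statist.} {\bf 33}, 1272--1280.

\bibitem{Po} P\'olya, G. (1923). Herleitung des Gau{\ss}schen
Fehlergesetzes aus einer Funktionalgleichung. {\it Math. Z.} {\bf 18},
96--108.

\bibitem{Vi} Vinberg, E. B. (1963). The theory of convex homogeneous
cones. {\it Trans. Moscow Math. Soc.} {\bf 12}, 340--403.

\end{thebibliography}

\end{document}
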